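\documentclass[preprint,3p,authoryear,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\operatorname{\mathbb{P}}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\1}{\mathds{1}}

\begin{document}

\begin{frontmatter}

\title{The size of the near-maximal set of a Gaussian random assignment field at every scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $n\times n$ matrix of independent standard Gaussian variables gives a value to each assignment of rows to columns. We count the assignments whose value exceeds $1-\eps$ times the expected maximum. For large $n$ and uniformly in $0<\eps<1$, the expected logarithm of their number, taken to be zero if there are none, is of exact order $n^{2/3}+n(\eps\log n)^{2/3}+\eps n\log n$. This replaces upper bounds of Mordant and Segers by a two-sided estimate. If $\eps\sqrt n\log n\to\infty$, the logarithm is asymptotically equivalent to an explicit deterministic quantity, and this condition cannot be weakened. If $\eps\log n\to\infty$, the number itself is found up to a factor $e^{o(n)}$. We also obtain three terms of the expansion of the expected maximum. The main tool is an error bound for the Bethe entropy that remains effective when the temperature vanishes as a small power of $n$.
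\end{abstract}

\begin{keyword}
Bethe entropy \sep Gaussian random field \sep monomer--dimer model \sep near-maximal set \sep random assignment
\end{keyword}
\end{frontmatter}

\section{Introduction: near-maxima of the Gaussian random assignment field}

In the random assignment problem, the rows of a square random matrix are matched to its columns so as to optimize the sum of the selected entries. Once the optimal value is known, one may ask how many assignments come close to it. We study this question for Gaussian entries, in the setting of \citet{MS}. Write $[n]=\{1,\ldots,n\}$ and let $\Sn$ be the set of permutations of $[n]$.

\begin{dfn}
Let $c(i,j)$, $i,j\in[n]$, be independent standard Gaussian variables. The \emph{Gaussian random assignment field}, its maximum and its expected maximum are
\[
g_{n,u}=\frac1{\sqrt n}\sum_{i=1}^n c(i,u(i))\quad(u\in\Sn),\qquad M_n=\max_{u\in\Sn}g_{n,u},\qquad m_n=\E(M_n).
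\]
Its \emph{near-maximal set} is $A_n(\eps)=\{u\in\Sn: g_{n,u}>(1-\eps)m_n\}$.
\end{dfn}

Put $\log^+x=\log\max(x,1)$, so that $\E\log^+|A_n(\eps)|=\E(\log|A_n(\eps)|;A_n(\eps)\ne\varnothing)$. \citet[Theorems~2.3 and~2.5]{MS} proved that $m_n\sim\sqrt{2n\log n}$ and, using a general inequality of \citet{C14}, that
\begin{equation}
\label{eq:MS}
\E\log^+|A_n(\eps)|\le
\begin{cases}
C'(n\log n)^{3/4}&\text{if }0<\eps\le(2n\log n)^{-1/2},\\
C''\sqrt\eps\,n\log n&\text{if }(2n\log n)^{-1/2}<\eps<1.
\end{cases}
\end{equation}
The first result was found independently by \citet{LT21}, whose analysis of the greedy assignment gives a relative error $O(\log\log n/\log n)$. It was extended to other distributions by \citet{LT22} and \citet{CLTX}. We know of no published improvement of \eqref{eq:MS}.

More is known for positive costs whose distribution function behaves like a power at zero. Following predictions of \citet{MP} and a question of \citet[Section~5.3]{A01}, \citet{Sh} found the limiting free energy of that model at each fixed temperature, in terms of a recursive distributional equation. He deduced the exponential growth rate of the number of assignments within a fixed relative distance of the optimum. This is the closest earlier work. It covers neither Gaussian entries nor distances so small that the logarithm of the count is $o(n)$.

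Our main result, Theorem~\ref{thm:main}, gives an explicit equivalent of $\log|A_n(\eps)|$ whenever $\eps\sqrt n\log n\to\infty$. In particular, in probability,
\[
\log|A_n(\eps)|\sim
\begin{cases}
(18\zeta(3))^{1/3}\,n\,(\eps\log n)^{2/3}&\text{if }n^{-1/2}\ll\eps\log n\ll1,\\
n\,\Sigma(2a)&\text{if }\eps\log n\to a\in(0,\infty),\\
(2\eps-\eps^2)\,n\log n&\text{if }\eps\log n\to\infty\text{ and }\eps<1,
\end{cases}
\]
where $\zeta$ is the Riemann zeta function and $\Sigma$ is defined in \eqref{eq:Sigma}. For smaller $\eps$, the expected logarithm is of exact order $n^{2/3}$. The order of the left-hand side of \eqref{eq:MS} is thereby determined for every $\eps\in(0,1)$; see Corollary~\ref{cor:order}. On the way, we find two further terms in the expansion of $m_n$ (Theorem~\ref{thm:mean}). We also show that at the scale $\eps\asymp(\log n)^{-1/2}$, the near-maximal set is already exponentially smaller than its expected size (Theorem~\ref{thm:second}).

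Small $\eps$ is the difficult case, since it corresponds to temperatures as low as $n^{-1/6}$. We compare the entropy of a Gibbs measure with the Bethe entropy of its marginals, a functional studied for matchings by \citet{Gu}, \citet{Vo} and \citet{Le}. Deterministic bounds on the error of the Bethe approximation are of order $n$ \citep{AR}, or of order $n$ divided by the girth \citep{DJ}, whereas we must resolve entropies of order $n^{2/3}$. Like \citet{Sh}, who builds on \citet{HL} and \citet{BLS}, we allow unmatched vertices and integrate over their weight. The new step is to make these weights random, with a Gumbel distribution. Averaging over them bounds the error directly, and no distributional equation has to be solved.

Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} describes what remains open.

\section{Main results}
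\label{sec:main}

It is convenient to measure the entries on the scale of a row maximum. Let $\varphi$ be the standard Gaussian density and let $b=b_n>0$ solve $n\varphi(b)=b$, so that
\[
b^2=2\log n-\log\log n-\log(4\pi)+o(1).
\]
Put
\[
\xi_{ij}=b\,(c(i,j)-b),\qquad S(u)=\sum_{i=1}^n\xi_{iu(i)}=b\sqrt n\,g_{n,u}-nb^2 .
\]
The free energy at temperature $\alpha>0$, and its limit at zero, are the random variables
\[
F(\alpha)=\alpha\log\sum_{u\in\Sn}e^{S(u)/\alpha},\qquad F(0)=b\sqrt n\,M_n-nb^2 .
\]
With $\gamma$ denoting Euler's constant, define
\begin{equation}
\label{eq:f}
f(\alpha)=\log\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}-2\gamma\alpha
=2\sum_{k\ge1}\frac{\zeta(2k+1)}{2k+1}\,\alpha^{2k+1},\qquad 0\le\alpha<1 .
\end{equation}

\begin{prop}
\label{prop:free}
For every $\alpha_0\in(0,1)$ there is a constant $C$ such that, for all large $n$ and all $\alpha\in[0,\alpha_0]$,
\[
\bigl|\E F(\alpha)-\E F(0)-nf(\alpha)\bigr|\le C\left(\frac{n\alpha^3}{(\log n)^{1/3}}+\sqrt n\,\log\bigl(2+\sqrt n\,\alpha^3\bigr)\right).
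\]
\end{prop}

The error is negligible compared with $nf(\alpha)$ as soon as $\alpha n^{1/6}\to\infty$. For $\alpha$ close to one, $\E F(\alpha)$ can also be estimated row by row. Comparing the two estimates identifies $\E F(0)$.

\begin{thm}
\label{thm:mean}
As $n\to\infty$,
\[
m_n=\sqrt n\left(b+\frac{2\gamma-1+o(1)}{b}\right)
=\sqrt{2n\log n}\left(1-\frac{\log\log n+\log(4\pi)+2-4\gamma+o(1)}{4\log n}\right).
\]
\end{thm}

An entry of the optimal assignment thus falls short of its row maximum by about $(1-\gamma)/b$ on average. The constant $1-\gamma$ also appears in the non-rigorous large-dimension expansion of \citet[Eq.~(7)]{HBM} for mean-field matching.

We turn to the near-maximal set. Among $n!$ independent standard Gaussian variables, the number that exceed a given level is equivalent to its expectation whenever the latter diverges. The departure of the assignment field from this behavior is measured by
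\[
D(\tau)=-\inf_{s\in\mathbb R}\log\int_{-\infty}^{\tau}e^{sx}\varphi(x)\,dx,\qquad\tau>0 .
\]
This function is positive and non-increasing, and it tends to zero at infinity.

\begin{thm}
\label{thm:second}
If $\eps_n\in(0,1)$ and $\eps_n\log n\to\infty$, then
\[
\frac{\log^+|A_n(\eps_n)|-\log\E|A_n(\eps_n)|}{n}+D\bigl(\eps_n\sqrt{2\log n}\bigr)\longrightarrow0\qquad\text{in }L^1 .
\]
Here $\log\E|A_n(\eps_n)|=\log(n!)-(1-\eps_n)^2m_n^2/2+O(\log n)$.
\end{thm}

To cover smaller $\eps$, define
\begin{equation}
\label{eq:Sigma}
\Sigma(x)=\inf_{0<\alpha<1}\frac{x+f(\alpha)}{\alpha},\qquad x\ge0 .
\end{equation}
The function $\Sigma$ is concave and increasing, with $\Sigma(0)=0$. By \eqref{eq:f},
\begin{equation}
\label{eq:Sigmaasy}
\Sigma(x)\sim\bigl(\tfrac92\zeta(3)\bigr)^{1/3}x^{2/3}\quad(x\to0),\qquad\Sigma(x)\sim x\quad(x\to\infty).
\end{equation}

\begin{thm}
\label{thm:main}
Let $\eps_n\in(0,1)$.
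\begin{enumerate}[(i)]
\item If $\eps_n\sqrt n\log n\to\infty$, then
\[
\frac{\log^+|A_n(\eps_n)|}{n\,\Sigma\bigl((2\eps_n-\eps_n^2)\log n\bigr)}\longrightarrow1\qquad\text{in }L^1 .
\]
\item For every such sequence $\eps_n\in(0,1)$, however small, and every $K>0$,
\[
\liminf_{n\to\infty}\prob\bigl(\log^+|A_n(\eps_n)|\ge Kn^{2/3}\bigr)>0 .
\]
Consequently, the condition in (i) is also necessary for the convergence in (i).
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:order}
There are universal constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\eps\in(0,1)$,
\[
\frac1C\le\frac{\E\bigl(\log|A_n(\eps)|;A_n(\eps)\ne\varnothing\bigr)}{n^{2/3}+n(\eps\log n)^{2/3}+\eps n\log n}\le C .
\]
\end{cor}

In the first range of \eqref{eq:MS}, the true order therefore runs from $n^{2/3}$ to $n^{2/3}(\log n)^{1/3}$. In the second range, the bound \eqref{eq:MS} has the right order only if $\eps$ stays away from zero.

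\section{Proofs}
\label{sec:proofs}

Throughout, $n$ is large. The letter $C$ denotes constants that may change from line to line and may depend on parameters declared fixed. We write $\sigma(t)=1/(1+e^{-t})$ and $x^\pm=\max(\pm x,0)$. The variables $\omega_j$ and $\omega_v$ are standard Gumbel, $\prob(\omega\le x)=\exp(-e^{-x})$, and independent of each other and of the matrix. Each $\xi_{ij}$ is Gaussian with mean $-b^2$ and variance $b^2$. Its density is $\rho/n$, where
\[
\rho(x)=\exp\left(-x-\frac{x^2}{2b^2}\right)\le e^{-x}.
\]

The first lemma concerns a single row, that is, the random energy model of \citet{De} with $n$ levels. Estimates of this kind are classical, and we prove the versions we need. For independent $\xi_1,\ldots,\xi_n$ with density $\rho/n$ and for $k\in[n]$, put
\[
\xi_k^*=\max_{j\le k}\xi_j,\qquad
\lambda_k(\beta)=\E\log\sum_{j\le k}e^{\beta\xi_j},\qquad
\Lambda(\beta)=\int_{-\infty}^0e^{\beta x}\rho(x)\,dx .
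\]

\begin{lem}
\label{lem:row}
\begin{enumerate}[(a)]
\item We have $\E(\xi_k^*)^-\le C+2\log(n/k)+b2^{-k}$. For fixed $\theta>0$, we have $\E e^{-\xi_k^*}\le C$ whenever $k\ge\theta n$.
\item Fix $\alpha\in(0,1)$ and put $\ell(\alpha)=\log\Gamma(1-\alpha)+(1-\alpha)\gamma$. Then
\[
\alpha\lambda_n(1/\alpha)\to\ell(\alpha),\qquad\frac\alpha n\sum_{k=1}^n\lambda_k(1/\alpha)\to\ell(\alpha)-1 .
\]
\item If $\beta_n\ge0$ and $\limsup\beta_n\le1$, then $\Lambda(\beta_n)\to\infty$ and
\[
\lambda_n(\beta_n)\le\log\Lambda(\beta_n)+o(1),\qquad\frac1n\sum_{k=1}^n\lambda_k(\beta_n)\ge\log\Lambda(\beta_n)-1-o(1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $\rho(-y)\ge e^{y/2}$ for $0\le y\le b^2$,
\[
\prob(\xi_k^*\le-t)\le\exp\bigl(-(k/n)e^{(t-1)/2}\bigr),\qquad1\le t\le b^2 .
\]
On the event $\xi_k^*<-b^2$, the variables $\xi_2,\ldots,\xi_k$ are all below their median, and $\xi_k^*\ge\xi_1$. Hence $\E(-b^2-\xi_k^*)^+\le b2^{-k}$ and $\E(e^{-\xi_k^*};\xi_k^*<-b^2)\le2^{1-k}e^{3b^2/2}\le2^{1-k}n^3$. Integrating the tail gives both claims. In particular,
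\begin{equation}
\label{eq:smallk}
\lim_{\theta\downarrow0}\limsup_{n\to\infty}\frac1n\sum_{k<\theta n}\E(\xi_k^*)^-=0 .
\end{equation}

(b) Let $W_k=\max_{j\le k}(\xi_j+\alpha\omega_j)$. By max-stability of the Gumbel law, $\E W_k=\alpha\lambda_k(1/\alpha)+\alpha\gamma$. Moreover,
\[
n\prob(\xi_1+\alpha\omega_1>x)=\int\rho(y)\prob(\alpha\omega_1>x-y)\,dy\ \uparrow\ \Gamma(1-\alpha)e^{-x}.
\]
If $k/n\to t\in(0,1]$, then $W_k$ therefore converges in law to $\omega_1+\log(t\Gamma(1-\alpha))$. The last display and part (a) give uniform integrability, so $\alpha\lambda_k(1/\alpha)\to\ell(\alpha)+\log t$. Now average over $k$, using $-\E(\xi_k^*)^-\le\alpha\lambda_k(1/\alpha)\le\alpha\lambda_n(1/\alpha)$ and \eqref{eq:smallk} for small $k$.

(c) We may assume $\beta_n\le2$. Fatou's lemma gives $\Lambda:=\Lambda(\beta_n)\to\infty$. Put
\[
T_k=\sum_{j\le k}e^{\beta_n\xi_j}\1\{\xi_j\le0\},\qquad T'=\sum_{j\le n}e^{\beta_n\xi_j}\1\{\xi_j>0\}.
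\]
Then $T_k$ has mean $a_k=k\Lambda/n$ and variance at most $a_k$, while $\E[(T')^{1/4}]\le\int_0^\infty e^{-x/2}dx=2$. By Jensen's inequality,
\[
\lambda_n(\beta_n)-\log\Lambda\le4\log\E\bigl[((T_n+T')/\Lambda)^{1/4}\bigr]\le4\log(1+2\Lambda^{-1/4})\to0 .
\]
For $\delta\in(0,1)$, the event $E_k=\{T_k<(1-\delta)a_k\}$ has probability at most $1/(\delta^2a_k)$, and
\[
\lambda_k(\beta_n)\ge\log((1-\delta)a_k)-\prob(E_k)\log^+a_k-2\E\bigl((\xi_k^*)^-;E_k\bigr).
\]
By (a), the last two terms vanish uniformly over $k\ge\theta n$. For every $k$, they total at most $\delta^{-2}+2\E(\xi_k^*)^-$ in absolute value. Average over $k$, use \eqref{eq:smallk}, and let $n\to\infty$, $\theta\downarrow0$ and $\delta\downarrow0$, in this order.
\end{proof}

We shall use a randomized version of the greedy assignment of \citet{MS}. Given $\beta\ge0$, visit the rows in order. In row $i$, choose $U(i)$ among the unused columns $j$ with probability $\exp(\beta\xi_{ij}-L_i)$, where $L_i$ is the normalizing term. The set of unused columns is independent of row $i$. Hence the pairs $(L_i,\xi_{iU(i)})$, $i\in[n]$, are independent, with means $\lambda_{n-i+1}(\beta)$ and $\lambda'_{n-i+1}(\beta)$. The conditional law $Q$ of $U$ given the matrix satisfies
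\begin{equation}
\label{eq:Q}
-\log Q(U)=\sum_{i=1}^nL_i-\beta S(U).
\end{equation}

\begin{lem}
\label{lem:basic}
We have $|\E F(0)|\le Cn$, and $\var F(\alpha)\le4n$ for all $\alpha\ge0$. For all $\beta>0$,
\begin{equation}
\label{eq:sandwich}
\sum_{k=1}^n\lambda_k(\beta)\le\beta\E F(1/\beta)\le n\lambda_n(\beta)+\log(n!/n^n).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:Q}, $\sum_ue^{\beta S(u)}$ is the $Q$-mean of $\exp\sum_iL_i$, and Jensen's inequality gives the lower bound in \eqref{eq:sandwich}. For the upper bound, divide each row of the matrix $(e^{\beta\xi_{ij}})$ by its sum. The new matrix has independent rows and entries of mean $1/n$, so its permanent has mean $n!/n^n$. Apply Jensen's inequality again. Next, the greedy assignment and Lemma~\ref{lem:row}(a) give
\[
-Cn\le\sum_{k}\E\xi_k^*\le\E F(0)\le\sum_{i,j}\E\xi_{ij}^+\le n .
\]

For the variance we use the hypercontractive argument of \citet{Ta}; see also \citet{C14}. Almost everywhere, $\partial F(\alpha)/\partial c(i,j)=bp_{ij}$, where $p_{ij}\in[0,1]$ and $\E p_{ij}=1/n$. The Ornstein--Uhlenbeck semigroup $(P_t)$ satisfies $\|P_tp\|_2\le\|p\|_{1+s}$ for $s=e^{-2t}$. Therefore
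\[
\var F(\alpha)=2b^2\int_0^\infty e^{-2t}\sum_{i,j}\|P_tp_{ij}\|_2^2\,dt
\le b^2\int_0^1n^{2s/(1+s)}ds\le b^2\int_0^1n^{(1+s)/2}ds\le4n .\qedhere
\]
\end{proof}

In preparation for the proof of Proposition~\ref{prop:free}, we allow partial matchings. Let $G$ be a finite bipartite graph, whose two sides are called rows and columns, with real weights $\xi_e$ on the edges and $h_v$ on the vertices. For a matching $\M$ and a temperature $\alpha>0$, put
\[
w(\M)=\sum_{e\in\M}\xi_e+\sum_{v\text{ unmatched}}h_v,\qquad Z(G)=\sum_\M e^{w(\M)/\alpha}.
\]
The Gibbs measure gives mass $e^{w(\M)/\alpha}/Z(G)$ to $\M$. Let $H$ be its entropy, $p_e$ the probability that $e\in\M$, and $r_v$ the probability that $v$ is unmatched. The \emph{Bethe entropy} is
\[
B=\sum_e\eta(p_e)-\sum_vr_v\log r_v,\qquad\eta(p)=-p\log p+(1-p)\log(1-p).
\]
For a vertex $v$, a row $i$ and a column $j$, define
\[
X_v=\alpha\log\frac{Z(G)}{Z(G-v)},\qquad X_{ij}=\alpha\log\frac{Z(G)}{Z(G-i-j)},\qquad d_{ij}=\log\frac{Z(G)Z(G-i-j)}{Z(G-i)Z(G-j)} .
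\]
The graph is shown as an argument when it is not $G$. Deleting an edge keeps its endpoints. For $e=ij$, the definitions give
\begin{equation}
\label{eq:rec}
r_v=e^{(h_v-X_v)/\alpha},\qquad
p_e=e^{(\xi_e-X_{ij})/\alpha}=\sigma\Bigl(\frac{\xi_e-X_{ij}(G-e)}\alpha\Bigr),\qquad
e^{X_i/\alpha}=e^{h_i/\alpha}+\sum_je^{(\xi_{ij}-X_j(G-i))/\alpha}.
\end{equation}

\begin{lem}
\label{lem:MD}
\begin{enumerate}[(a)]
\item Deleting a vertex $v$ cannot increase $X_{v'}$ for $v'$ on the opposite side, and cannot decrease it for $v'$ on the same side. In particular, $d_{ij}\ge0$. The mean number of unmatched vertices increases by some $a\in[0,1]$ on the opposite side and decreases by $1-a$ on the side of $v$.
\item Add the same number $t$ to all vertex weights. Then $H-B\to0$ as $t\to\infty$, and
\[
\Bigl|\frac{d}{dt}(H-B)\Bigr|\le\frac2\alpha\sum_{e=ij}p_e(1-p_e)\,d_{ij}(G-e).
\]
\end{enumerate}
\end{lem}

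\begin{proof}
(a) The monotonicity goes back to \citet{HL}. If $v,v'$ are on opposite sides, superimpose a matching of $G-v$ and a matching of $G-v'$. By parity, the alternating path starting at $v$ cannot reach $v'$. Exchanging the two matchings along this path is a weight-preserving injection into pairs of matchings of $G$ and $G-v-v'$. Thus $Z(G-v)Z(G-v')\le Z(G)Z(G-v-v')$. If $v,v'$ are on the same side, the same argument, started from matchings of $G$ and $G-v-v'$, gives the reverse inequality. By \eqref{eq:rec}, the two changes in the mean numbers of unmatched vertices have the stated signs. Their sizes add up to one, because the numbers of unmatched vertices on the two sides always differ by the difference in size of the sides.

(b) As $t\to\infty$, the Gibbs measure concentrates on the empty matching, so $H$ and $B$ vanish. Write dots for derivatives in $t$. Since $\dot r_v=-\sum_{e\ni v}\dot p_e$,
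\[
\dot H=-\sum_{e=ij}\dot p_e\,\frac{\xi_e-h_i-h_j}{\alpha},\qquad
\dot B=-\sum_{e=ij}\dot p_e\log\frac{p_e(1-p_e)}{r_ir_j}.
\]
From \eqref{eq:rec} and $1-p_e=Z(G-e)/Z(G)$, we get $\dot H-\dot B=\sum_{e=ij}\dot p_e\,d_{ij}(G-e)$. The derivative of $X_{ij}(G-e)$ is the difference between the mean numbers of unmatched vertices in $G-e$ and in $G-i-j$. By (a), it is at most $2$ in absolute value. Hence $|\dot p_e|\le2p_e(1-p_e)/\alpha$.
\end{proof}

In the next three lemmas, $\alpha_0<1$ is fixed and $0<\alpha\le\alpha_0$. The graph $G$ is the complete bipartite graph on $n+n$ vertices, with edge weights $\xi_{ij}$ and vertex weights
\[
h_v=\log q+\omega_v,\qquad q>0 .
\]
Let $F_q(\alpha)=\alpha\log Z(G)$, extended to $\alpha=0$ by continuity. Let $N=\sum_ir_i=\sum_jr_j$ be the Gibbs mean of the number of unmatched rows, and put $\mu(q)=\E N$. The constants depend on $\alpha_0$ only.

\begin{lem}
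\label{lem:apriori}
\begin{enumerate}[(a)]
\item If $q\le1$, then $\sum_e\E(p_e|\xi_e|)\le Cn$.
\item For all $q>0$, we have $\mu(q)\le C(nq+1)$.
\item If $q=n^{-1/2}$, then $0\le\E F_q(\alpha)-\E F(\alpha)\le C\sqrt n$. This also holds at $\alpha=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $\kappa=(1-\alpha_0)/2$. Let $T(\M)$ be $\kappa\sum_{e\in\M}|\xi_e|$ plus $\log(1/q)$ times the number of unmatched vertices. By Jensen's inequality, its Gibbs mean is at most $\alpha\log\sum_\M e^{(w(\M)+T(\M))/\alpha}-F_q(\alpha)$. The first term is non-decreasing in $\alpha$, and $F_q(\alpha)\ge F(0)$. Since a matching is determined by what it does in each row,
\begin{equation}
\label{eq:V}
\kappa\sum_ep_e|\xi_e|+2N\log(1/q)\le V:=\sum_{\text{columns }j}\omega_j^++\sum_{\text{rows }i}R_i-F(0),
\end{equation}
where $R_i=\alpha_0\log\bigl(e^{\omega_i/\alpha_0}+\sum_je^{(\xi_{ij}+\kappa|\xi_{ij}|)/\alpha_0}\bigr)$. The map $x\mapsto x^{\alpha_0/4}$ is subadditive and at most $1+x$, so
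\[
e^{R_i/4}\le e^{\omega_i/4}+\sum_je^{\xi_{ij}/2}\1\{\xi_{ij}>0\}+1+\sum_je^{(1-\kappa)\xi_{ij}/\alpha_0}\1\{\xi_{ij}\le0\}.
\]
As $\rho(x)\le e^{-x}$ and $1-\kappa>\alpha_0$, it follows that $\E e^{R_i/4}\le C$. Together with Lemma~\ref{lem:basic}, this gives $\E V\le Cn$ and proves (a).

(b) Apply Chernoff's inequality to the two sums in $V$ and Chebyshev's inequality to $F(0)$. This yields a constant $C_0$ such that $\Omega=\{V\le C_0n\}$ has probability at least $1-C/n$. Since $\mu\le n$, we may assume $q\le e^{-2C_0}$. Put $K_0=4C_0/\kappa$. On $\Omega$, \eqref{eq:V} gives $N\le n/4$ and $\sum_ep_e\1\{|\xi_e|>K_0\}\le n/4$, whence
\begin{equation}
\label{eq:typical}
\sum_ep_e\1\{|\xi_e|\le K_0\}\ge n/2 .
\end{equation}
Define $\theta$ and $K$ by $\theta=e^{-K_0}/16=e^{K_0-2K}$. By Lemma~\ref{lem:MD}(a), $X_{ij}=X_i+X_j(G-i)\ge X_i(G-j)+X_j(G-i)$. Hence, by \eqref{eq:rec},
\begin{equation}
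\label{eq:pij}
p_{ij}\1\{|\xi_{ij}|\le K_0\}\le\1\{\xi_{ij}\ge-K_0\}\bigl(\1\{X_j(G-i)\le K\}+\1\{X_i(G-j)\le K\}+\theta\bigr).
\end{equation}

For a vertex $v$, let $N_v$ be the mean number of unmatched vertices on the side of $v$ in $G-v$. Let $\theta_v$ be the proportion of opposite vertices $v'$ with $X_{v'}(G-v)\le K$. Then $N-1\le N_v\le N$, and all quantities computed in $G-v$ are independent of the edges at $v$. Multiply \eqref{eq:pij} by $N$, bound $N$ by $N_i+1$ or $N_j+1$ on the right, sum over $i,j$ and take expectations. We use \eqref{eq:typical}, the bound $\prob(\xi_{ij}\ge-K_0)\le e^{K_0}/n$ and the symmetry between rows and columns. With $1$ denoting the first row, we find
\begin{equation}
\label{eq:absorb}
\mu\le C+4e^{K_0}\E\bigl[(N_1+1)(\theta_1+\theta)\bigr]\le C+\frac{\mu+1}2+4e^{K_0}\E(N_1+1;\theta_1>\theta).
\end{equation}

Fix a row $i\ne1$ and put $\mathcal J=\{j:X_j(G-1-i)\le K\}$. This set is independent of $h_i$ and of the edges at $i$. By Lemma~\ref{lem:MD}(a), $\theta_1>\theta$ implies $|\mathcal J|>\theta n$. By \eqref{eq:rec},
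\[
r_i(G-1)\le\sigma\Bigl(\bigl(h_i+K-\max_{j\in\mathcal J}\xi_{ij}\bigr)/\alpha\Bigr).
\]
The density of $h_i$ is at most $qe^{-h}$, so $\E\sigma((h_i-y)/\alpha)\le Cqe^{-y}$ for every real $y$. Lemma~\ref{lem:row}(a) now gives $\E(r_i(G-1);\theta_1>\theta)\le Cq$. Sum over $i$ and substitute in \eqref{eq:absorb}.

(c) The lower bound is clear. Let $W$ be the largest of all the $|\xi_e|$ and $\omega_v$. Each matching arises from a perfect one by deleting edges, and each deletion adds at most $2\log q+3W$ to the weight. Thus
\[
F_q(\alpha)-F(\alpha)\le n\alpha\log\bigl(1+(q^2e^{3W})^{1/\alpha}\bigr)\le n\log(1+q^2e^{3W})\le6nq^{1/3}e^{W/2}.
\]
Since $\E e^{W/2}\le Cn^4$, this has bounded mean for $q=n^{-15}$. Finally, $\partial F_q/\partial\log q=2N$, and (b) gives
\[
\int_{n^{-15}}^{n^{-1/2}}2\mu(q)\,\frac{dq}q\le C(\sqrt n+\log n).
\]
The bounds are uniform in $\alpha$, so they extend to $\alpha=0$.
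\end{proof}

The next lemma is the central estimate.

\begin{lem}
\label{lem:defect}
If $q\ge1/n$, then $\E|H-B|\le C/(\alpha q)$.
\end{lem}

\begin{proof}
Fix a row $i$. By \eqref{eq:rec}, $e^{X_i/\alpha}=e^{h_i/\alpha}+e^{Y/\alpha}$ with $Y$ independent of $h_i$. As $qe^{-h_i}$ is a unit exponential variable,
\begin{equation}
\label{eq:expX}
q\E e^{-X_i}\le\E\min(qe^{-h_i},qe^{-Y})=\prob(h_i>Y)\le2\E r_i .
\end{equation}

For a column $j$, let $\Theta_j(h)$ be the value of $e^{-X_i}$ when $h_j$ is replaced by $h$. We have $\Theta_j'(h_j)=e^{-X_i}(r_j(G-i)-r_j)$. Lemma~\ref{lem:MD}(a) therefore shows that $\Theta_j'\ge0$ and $\sum_j\Theta_j'(h_j)\le e^{-X_i}$. The density of $h_j$ at $h$ equals $qe^{-h}\prob(h_j\le h)$, and the function $\Theta_j$ is independent of $h_j$. By Fubini's theorem,
\begin{equation}
\label{eq:fubini}
q\sum_j\E\int_{h_j}^\infty e^{-h}\Theta_j'(h)\,dh=\sum_j\E\Theta_j'(h_j)\le\E e^{-X_i}.
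\end{equation}

Abbreviate $Z=Z(G)$, $Z_i=Z(G-i)$, $Z_j=Z(G-j)$ and $Z_{ij}=Z(G-i-j)$. With $s=e^{h/\alpha}-e^{h_j/\alpha}$,
\[
\Theta_j(h)=\left(\frac{Z_i+sZ_{ij}}{Z+sZ_j}\right)^{\alpha},\qquad Z_i+sZ_{ij}\ge e^{h/\alpha}Z_{ij}.
\]
On the range $0\le s\le Z/Z_j$, we thus have $e^{-h}\Theta_j(h)\ge(Z_{ij}/(2Z))^\alpha\ge e^{-X_{ij}}/2$. Over the same range, $\log\Theta_j$ increases by $\alpha\log((1+e^{d_{ij}})/2)\ge\alpha d_{ij}/2$. The integral in \eqref{eq:fubini} is therefore at least $\alpha d_{ij}e^{-X_{ij}}/4$. Summing over $i$ and using \eqref{eq:expX},
\begin{equation}
\label{eq:dsum}
\sum_{i,j}\E\bigl(d_{ij}e^{-X_{ij}}\bigr)\le\frac{8\mu(q)}{\alpha q^2}.
\end{equation}

Now fix $e=ij$ and let $\E_e$ denote expectation over $\xi_e$ alone. Put $x=X_{ij}(G-e)$ and $x^*=\max(x,-b^2)$. From \eqref{eq:rec} and $\rho(y)\le\min(e^{-y},e^{b^2})$,
\[
\E_e[p_e(1-p_e)]=\frac\alpha n\int\rho(x+\alpha t)\sigma'(t)\,dt\le\frac{C\alpha}ne^{-x^*}.
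\]
With probability $1/2$ we have $\xi_e\le-b^2$, and then $X_{ij}=\alpha\log(e^{x/\alpha}+e^{\xi_e/\alpha})\le x^*+\log2$. Also $d_{ij}\ge d_{ij}(G-e)\ge0$. Hence $\E_e(d_{ij}e^{-X_{ij}})\ge d_{ij}(G-e)e^{-x^*}/4$. By \eqref{eq:dsum} and Lemma~\ref{lem:apriori}(b), for $q\ge1/n$,
\[
\sum_{e=ij}\E\bigl[p_e(1-p_e)d_{ij}(G-e)\bigr]\le\frac{C\mu(q)}{nq^2}\le\frac Cq .
\]
Adding $t$ to all vertex weights replaces $q$ by $qe^t$. Lemma~\ref{lem:MD}(b) thus gives $\E|H-B|\le C\alpha^{-1}\int_0^\infty(qe^t)^{-1}dt$.
\end{proof}

Only the total mass of the edge marginals is needed to evaluate the Bethe entropy, because $\rho$ is nearly exponential.

\begin{lem}
\label{lem:bethe}
If $q=n^{-1/2}$, then $|\E B-nf'(\alpha)|\le C\bigl(n\alpha^2b^{-2/3}+\sqrt n\log n\bigr)$.
\end{lem}

\begin{proof}
Given $X_{ij}(G-e)=x$, the conditional means of $\eta(p_e)$, $p_e$ and $p_e|\xi_e|$ are $I(x)/n$, $J(x)/n$ and $J_1(x)/n$, where
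\begin{gather*}
I(x)=\int\rho(x+y)\,\eta(\sigma(y/\alpha))\,dy,\qquad J(x)=\int\rho(x+y)\,\sigma(y/\alpha)\,dy,\\
J_1(x)=\int|x+y|\,\rho(x+y)\,\sigma(y/\alpha)\,dy .
\end{gather*}
Let $I_0$ and $J_0$ be the first two integrals with $\rho(z)$ replaced by $e^{-z}$. The substitution $p=\sigma(y/\alpha)$ shows that $I_0(x)/J_0(x)=\E[\eta(P)/P]$, where $P$ has the $\mathrm{Beta}(1-\alpha,\alpha)$ law. Let $\psi=\Gamma'/\Gamma$. Then $-\E\log P=-\psi(1-\alpha)-\gamma$, and an integration by parts gives
\[
\E\Bigl[\frac{1-P}P\log(1-P)\Bigr]=-\E\log(1-P)-\frac1\alpha=-\psi(1+\alpha)-\gamma .
\]
Hence $I_0=f'(\alpha)J_0$. With $L=b^{2/3}$, we claim that
\begin{equation}
\label{eq:IJ}
|I(x)-f'(\alpha)J(x)|\le\frac{C\alpha^2}{L}\bigl(1+J(x)+J_1(x)\bigr),\qquad x\in\mathbb R .
\end{equation}

Note that $0\le f'(\alpha)\le C\alpha^2$. The function $\eta\circ\sigma$ is odd and is $O((1+|t|)e^{-|t|})$. So $k(t)=\int_{-\infty}^t\eta(\sigma(s))\,ds$ obeys the same bound, and
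\begin{equation}
\label{eq:parts}
I(x)=-\alpha^2\int\rho'(x+\alpha t)\,k(t)\,dt ,
\end{equation}
with the analogous formula for $I_0$. Since $|\rho(z)-e^{-z}|+|\rho'(z)+e^{-z}|\le Cb^{-2}(1+z^2)e^{-z}$ and $\alpha\le\alpha_0<1$,
\[
|I(x)-f'(\alpha)J(x)|\le|I(x)-I_0(x)|+f'(\alpha)|J(x)-J_0(x)|\le C\alpha^2b^{-2}(1+x^2)e^{-x}.
\]
This proves \eqref{eq:IJ} for $x\ge0$. It also does so for $-L\le x\le0$, because there $J(x)\ge\frac12\int_x^{x+1}\rho\ge e^{-x}/C$, and $L^2b^{-2}=1/L$.

Let $x<-L$ and put $x^*=\max(x,-b^2)$. Then $|\rho'(x+y)|\le C\rho(x^*)e^{|y|}$ for all $y$. For $x\ge-b^2$, this follows from $\rho(x+y)=\rho(x)\exp(-y(1+x/b^2)-y^2/(2b^2))$. For $x<-b^2$, it follows from $\sup|\rho'|\le\rho(-b^2)$. By \eqref{eq:parts}, $|I(x)|\le C\alpha^2\rho(x^*)$. On the other hand,
\[
J_1(x)\ge\frac12\int_{x^*}^{x^*+1}|z|\rho(z)\,dz\ge\frac{L\rho(x^*)}C,\qquad
J(x)\le\frac{J_1(x)}L+e^L\le\frac{J_1(x)}L+C\rho(x^*).
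\]
So both $|I(x)|$ and $f'(\alpha)J(x)$ are at most $C\alpha^2J_1(x)/L$, which completes the proof of \eqref{eq:IJ}.

Sum over the edges and use $\sum_e\E p_e=n-\mu$ and Lemma~\ref{lem:apriori}(a). This gives
\[
\Bigl|\sum_e\E\eta(p_e)-(n-\mu)f'(\alpha)\Bigr|\le\frac{Cn\alpha^2}L .
\]
By Lemma~\ref{lem:apriori}(b), $\mu\le C\sqrt n$. By concavity, $0\le-\sum_v\E(r_v\log r_v)\le2\mu\log(n/\mu)\le C\sqrt n\log n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Take $q=n^{-1/2}$. The function $F_q$ is convex in $\alpha$, with derivative $H\ge0$. Lemmas~\ref{lem:defect} and~\ref{lem:bethe} give
\begin{equation}
\label{eq:derivative}
\Bigl|\frac d{d\alpha}\E F_q(\alpha)-nf'(\alpha)\Bigr|\le C\left(\frac{n\alpha^2}{(\log n)^{1/3}}+\frac{\sqrt n}\alpha\right),\qquad0<\alpha\le\alpha_0 .
\end{equation}
Here $\sqrt n\log n$ has been absorbed into the second term if $\alpha\le1/\log n$, and into the first otherwise. Put $\alpha_1=\min(\alpha,n^{-1/6})$. Then $nf(\alpha_1)\le C\sqrt n$ and, by convexity and \eqref{eq:derivative},
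\[
0\le\E F_q(\alpha_1)-\E F_q(0)\le\alpha_1\E F_q'(\alpha_1)\le C\sqrt n .
\]
Integrate \eqref{eq:derivative} from $\alpha_1$ to $\alpha$, and replace $F_q$ by $F$ using Lemma~\ref{lem:apriori}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Fix $\alpha\in(0,1)$. By \eqref{eq:sandwich}, Lemma~\ref{lem:row}(b) and Proposition~\ref{prop:free}, every limit point of $\E F(0)/n$ lies between $\ell(\alpha)-f(\alpha)-1$ and $\ell(\alpha)-f(\alpha)-\alpha$. As $\alpha\uparrow1$,
\[
\ell(\alpha)-f(\alpha)=\log\Gamma(1+\alpha)+(1+\alpha)\gamma\to2\gamma .
\]
Hence $\E F(0)/n\to2\gamma-1$. It remains to recall that $\E F(0)=b\sqrt n\,m_n-nb^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We begin with the function $D$. The choices $s=0$ and $s=1/\tau$ give $D(\tau)>0$ and $D(\tau)\ge\log(1/\tau)-1$. Restricting the integral to $[-\tau,\tau]$ gives $D(\tau)\le-\log\int_{-\tau}^\tau\varphi$. Together with $\varphi(ax)\le\varphi(x)$ for $a\ge1$, these facts yield
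\begin{equation}
\label{eq:D}
D(\tau)=\log^+(1/\tau)+O(1),\qquad0\le D(\tau)-D(a\tau)\le\log a\quad(a\ge1).
\end{equation}

Put $t=(1-\eps_n)m_n/\sqrt n$ and $z=b(b-t)$, so that $A_n:=A_n(\eps_n)=\{u:S(u)>-nz\}$. By Lemma~\ref{lem:basic}, $z=\eps_nb^2+O(1)\to\infty$. Also $z<b^2$, since $t>0$. A change of variables gives
\[
\Lambda(\beta)e^{\beta z}=ne^{-t^2/2}\int_{-\infty}^{b-t}e^{(\beta b-t)x}\varphi(x)\,dx ,
\]
and therefore
\begin{equation}
\label{eq:Psi}
\Psi_n:=\inf_{\beta\in\mathbb R}\{\log\Lambda(\beta)+\beta z\}=\log n-\frac{t^2}2-D(z/b).
\end{equation}
The Gaussian tail estimate gives $\log\E|A_n|=\log(n!)-nt^2/2+O(\log n)$, and $z/b\sim\eps_n\sqrt{2\log n}$. By \eqref{eq:D}, it suffices to prove that
\begin{equation}
\label{eq:Yn}
Y_n:=n^{-1}\log^+|A_n|-(\Psi_n-1)\to0\qquad\text{in }L^1 .
\end{equation}

\emph{Upper bound.} The derivative of the convex function $\log\Lambda$ at $\beta$ is the mean of the density proportional to $e^{\beta x}\rho(x)$ on $(-\infty,0]$. It is below $-b^2$ at $\beta=0$ and at least $-z$ at $\beta=1+1/z$. So the infimum in \eqref{eq:Psi} is attained at some $\beta\in(0,1+1/z]$. Lemma~\ref{lem:row}(c) applies to this $\beta$, and shows in particular that $\Psi_n\to\infty$. Since $\log^+|A_n|\le\beta(F(1/\beta)+nz)^+$, Lemmas~\ref{lem:basic} and~\ref{lem:row}(c) give $\limsup\E Y_n\le0$.

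\emph{Lower bound.} Consider the random assignment $U$ of \eqref{eq:Q}. Its mean value $\E S(U)=\sum_k\lambda_k'(\beta)$ is continuous and non-decreasing in $\beta$. It equals $-nb^2$ at $\beta=0$. For each fixed $\beta>1$ it is at least $-Cn$, by convexity and Lemma~\ref{lem:row}(b). We can thus choose $\beta_n\ge0$ with $\limsup\beta_n\le1$ and $\E S(U)=-nz+n^{3/4}$.

Both $|L_i|$ and $|\xi_{iU(i)}|$ are at most $\log n+2\max_j|\xi_{ij}|$, which has second moment $O(\log^2n)$. By independence and Chebyshev's inequality, $S(U)$ and $\sum_iL_i$ are at distance less than $n^{3/4}$ from their means, except with probability $O(n^{-1/2}\log^2n)$. When they are, $U\in A_n$ and, by \eqref{eq:Q} and Lemma~\ref{lem:row}(c),
\[
-\log Q(U)\ge\sum_k\lambda_k(\beta_n)+\beta_nnz-5n^{3/4}\ge n(\Psi_n-1-o(1)).
\]
By Markov's inequality, with probability $1-O(n^{-1/2}\log^2n)$ the assignments with these two properties have total $Q$-mass at least $1/2$. In that case $Y_n\ge-o(1)$. As $Y_n\ge-\log n$ always, $\E Y_n^-\to0$. Finally, $\E|Y_n|=\E Y_n+2\E Y_n^-$, which proves \eqref{eq:Yn}.
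\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Put $x_n=(2\eps_n-\eps_n^2)\log n$ and $A_n=A_n(\eps_n)$. Passing to subsequences, we may assume that $x_n$ either tends to infinity or is bounded.

Suppose $x_n\to\infty$. Since $\log n=b^2/2+\log(\sqrt{2\pi}\,b)$, Eqs.~\eqref{eq:D} and \eqref{eq:Psi} give
\[
\Psi_n=\frac{b^2-t^2}2+\log\min(b,z)+O(1)\sim x_n .
\]
The claim follows from \eqref{eq:Yn} and \eqref{eq:Sigmaasy}.

Suppose $x_n$ is bounded. Put $y=\eps_nbm_n/\sqrt n$, so that
\begin{equation}
\label{eq:level}
A_n=\{u:S(u)>\E F(0)-ny\}.
\end{equation}
We have $y\sim x_n$ and $\sqrt n\,y\to\infty$. By concavity, $\Sigma(y)\sim\Sigma(x_n)$. Let $\chi(\alpha)=\alpha f'(\alpha)-f(\alpha)$. By \eqref{eq:f}, $\chi$ increases from $0$ to $\infty$ on $(0,1)$ and is of order $\alpha^3$ away from $1$. The infimum defining $\Sigma(\chi(\alpha))$ is attained at $\alpha$. For any sequence $\alpha$ bounded away from $1$ with $\alpha^3\asymp y$, Proposition~\ref{prop:free} and Lemma~\ref{lem:basic} give
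\begin{equation}
\label{eq:L1}
\E|F(\alpha)-\E F(0)-nf(\alpha)|=o(ny).
\end{equation}

For the upper bound, choose $\alpha$ with $\chi(\alpha)=y$. As $y/\alpha\le\Sigma(y)$,
\begin{equation}
\label{eq:upper}
\E\log^+|A_n|\le\alpha^{-1}\E\bigl(F(\alpha)-\E F(0)+ny\bigr)^+\le(1+o(1))\,n\Sigma(y).
\end{equation}

For the lower bound, fix $\delta\in(0,1/3)$ and choose $\alpha$ with $\chi(\alpha)=(1-\delta)y$. Let $\nu(u)=e^{(S(u)-F(\alpha))/\alpha}$ be the Gibbs measure on $\Sn$, and put $T(u)=S(u)-\E F(0)+n\chi(\alpha)$. For fixed $s$ close enough to zero, \eqref{eq:L1} and Taylor's formula give
\begin{align*}
\alpha\log\sum_u\nu(u)e^{sT(u)/\alpha}
&=(1+s)F\Bigl(\frac\alpha{1+s}\Bigr)-F(\alpha)-s\E F(0)+sn\chi(\alpha)\\
&=n\Bigl[(1+s)f\Bigl(\frac\alpha{1+s}\Bigr)-f(\alpha)+s\chi(\alpha)\Bigr]+o_{\prob}(ny)
\le Cs^2ny+o_{\prob}(ny),
\end{align*}
with $C$ independent of $s$. Chernoff's inequality, with small $s$ of either sign, shows that $\nu(|T|\ge\delta ny)\to0$ in probability. Every $u$ with $|T(u)|<\delta ny$ belongs to $A_n$. By \eqref{eq:L1}, with probability tending to one, all such $u$ also satisfy
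\[
-\log\nu(u)\ge\frac{nf(\alpha)+(1-3\delta)ny}\alpha\ge(1-3\delta)\,n\Sigma(y).
\]
Thus $|A_n|\ge\frac12\exp((1-3\delta)n\Sigma(y))$ with probability tending to one. The ratio in (i) is non-negative, is at least $1-o_{\prob}(1)$, and has mean at most $1+o(1)$ by \eqref{eq:upper}. It therefore converges to one in $L^1$.

(ii) Part (i) holds for every admissible sequence. Hence there are constants $K_1$ and $n_1$ such that
\begin{equation}
\label{eq:uniform}
\E\left|\frac{\log^+|A_n(\eps)|}{n\Sigma((2\eps-\eps^2)\log n)}-1\right|\le\frac18,\qquad n\ge n_1,\quad\frac{K_1}{\sqrt n\log n}\le\eps<1 .
\end{equation}
Fix $K$. By \eqref{eq:uniform}, \eqref{eq:level} and \eqref{eq:Sigmaasy}, there is $K_2$ such that, with probability at least $3/4$, at least $\exp(Kn^{2/3})$ assignments satisfy $S(u)>\E F(0)-K_2\sqrt n$. With probability at least $3/4$, we also have $\sum_{i,j}\xi_{ij}^+\le4n$. If both events occur, each of these assignments has $\sum_i\xi_{iu(i)}^-\le Cn$. It then contains at least $n/2$ entries larger than $-K_3$, for a suitable constant $K_3$.

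We now raise the large entries slightly, following the perturbation method of \citet{C19}. Fix a smooth non-decreasing function $\upsilon$ that equals $0$ on $(-\infty,-K_3-1]$ and $1$ on $[-K_3,\infty)$. Put
\[
\tilde\xi_{ij}=\xi_{ij}+2K_2n^{-1/2}\upsilon(\xi_{ij}).
\]
Let $\mathcal E$ be the set of matrices for which at least $\exp(Kn^{2/3})$ assignments have a sum exceeding the number $\E F(0)$. We have just shown that $\prob(\tilde\xi\in\mathcal E)\ge1/2$.

By the change-of-variables formula, the ratio of the density of $\tilde\xi_{ij}$ to that of $\xi_{ij}$ equals $1$ for $x\le-K_3-1$, and is $1+O(n^{-1/2}e^{|x|/4})$ elsewhere. Its second moment under the law of $\xi_{ij}$ is thus at most
\[
1+\frac C{n^2}\int_{-K_3-1}^\infty e^{|x|/2-x}\,dx\le1+\frac C{n^2}.
\]
The likelihood ratio of the whole matrix has second moment at most $e^C$. By the Cauchy--Schwarz inequality, $\prob(\xi\in\mathcal E)\ge e^{-C}/4$. Since $S(u)>\E F(0)$ implies $u\in A_n(\eps)$ for every $\eps>0$, we conclude that for all large $n$,
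\begin{equation}
\label{eq:window}
\inf_{0<\eps<1}\prob\bigl(\log^+|A_n(\eps)|\ge Kn^{2/3}\bigr)\ge e^{-C}/4 .
\end{equation}
If $\eps_n\sqrt n\log n$ is bounded along a subsequence, the denominator in (i) is $O(n^{2/3})$ along it. Taking $K$ large in \eqref{eq:window} shows that the ratio cannot converge to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
By \eqref{eq:Sigmaasy}, $\Sigma(x)\asymp x^{2/3}+x$ on $(0,\infty)$. For $\eps\ge K_1/(\sqrt n\log n)$, both bounds follow from \eqref{eq:uniform}. For smaller $\eps$, the denominator in the corollary is of order $n^{2/3}$. The upper bound then holds because $A_n(\eps)$ increases with $\eps$, and the lower bound follows from \eqref{eq:window} with $K=1$.
\end{proof}

\section{Discussion}
\label{sec:disc}

For $\eps=O(1/(\sqrt n\log n))$, we have found the order of $\E\log^+|A_n(\eps)|$, but neither the constant nor a limit law. The relevant temperature is then of order $n^{-1/6}$, where the error $\sqrt n$ in Proposition~\ref{prop:free} is as large as the main term. Theorem~\ref{thm:main} suggests that in this range,
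\[
n^{-2/3}\log^+|A_n(\eps)|-\bigl(\tfrac92\zeta(3)\bigr)^{1/3}\Bigl[b\,\bigl(M_n-(1-\eps)m_n\bigr)^+\Bigr]^{2/3}
\]
tends to zero in probability. We leave this as a conjecture.

The error $\sqrt n$ balances the cost $nq$ of allowing unmatched vertices against the error $1/q$ of the Bethe approximation, and we do not know whether it is optimal. A smaller error would be a step towards counting the assignments whose distance to $M_n$ is below the fluctuations of $M_n$ itself.

Finally, the function $\Sigma$ arises only from the exponential shape of $\rho$ on compact sets, whereas $D$ reflects the Gaussian density over a wider range. For which other distributions in the Gumbel domain of attraction does an analogue of Theorem~\ref{thm:main} hold?

\end{document}
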